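\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{definition}{Definition}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\NExpTime}{\textsc{NExpTime}}

\title{A Short Proof of the \NExpTime{} Upper Bound for\\
Non-normal Modal Description Logics with Varying Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

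\begin{document}
\maketitle

\begin{abstract}
Non-normal modal description logics add to $\ALC$ modal operators that apply to concepts and formulas and are interpreted on neighbourhood frames. We give a short, self-contained proof of the theorem of Dalmonte, Mazzullo and Ozaki that formula satisfiability on varying domain models is in \NExpTime{} for the systems $\mathbf E$, $\mathbf M$, $\mathbf C$ and $\mathbf N$. In place of tableaux, we select an exponential-size tree from a given model, using one elementary lemma on sets and one induction for all four systems. We then recover, by a separate argument, their polynomial bound on the number of worlds for $\mathbf E$, $\mathbf M$ and $\mathbf N$.
\end{abstract}

\section{Introduction}

Modal operators serve to describe what agents know, what they can achieve and what they ought to do. Under the relational semantics, these notions are closed under consequence and conjunction and apply to every tautology, which is often more than an application can accept.

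The \emph{neighbourhood semantics} of Scott~\cite{Sco} and Montague~\cite{Mon} makes each of these principles optional. A world simply carries a family of sets of worlds, the propositions necessary there. Arbitrary families give the system $\mathbf E$. Requiring them to be closed under supersets, to be closed under intersection, or to contain the set of all worlds gives $\mathbf M$, $\mathbf C$ and $\mathbf N$, respectively (see~\cite{Che}). Vardi~\cite{Var} studied the complexity of such systems at the propositional level.

Their combinations with the description logic $\ALC$ were investigated by Dalmonte, Mazzullo and Ozaki, who first treated $\mathbf E$ and $\mathbf M$ on constant domains by reduction to normal modal description logics~\cite{DMO19}. The main theorem of their subsequent paper~\cite[Theorem~4]{DMO22} places satisfiability on \emph{varying domains} in \NExpTime{} for all four systems. It is derived from a labelled tableau calculus, a method that they later extended, with Troquard, to assertions and further frame conditions~\cite{DMOT}.

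In this paper, we prove that theorem directly. From a model of a formula we select a tree of worlds. Each node keeps the elements selected by its ancestors and adds one element of each type. Its children are worlds that witness which truth sets of these elements are neighbourhoods. The algorithm guesses such a tree and evaluates the formula on it. We need no normal forms, expansion rules or blocking, and we use no earlier decidability result. The argument also avoids a step of~\cite{DMO22} that fails when an element is absent from some world (Section~\ref{sec:disc}).

The whole proof is in Section~\ref{sec:tree}. Section~\ref{sec:poly} adds the sharper bound on the number of worlds for $\mathbf E$, $\mathbf M$ and $\mathbf N$ stated in~\cite[Corollary~5]{DMO22}. We do not consider the separate results of~\cite{DMO22} on constant domain fragments.

\section{Preliminaries}

We recall the language and the models of~\cite{DMO22}.

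\paragraph{Syntax}
Fix $n\geq1$ and let $I=\{1,\dots,n\}$. With $A$ ranging over concept names, $r$ over role names and $i$ over $I$, \emph{concepts} and \emph{formulas} are generated by
\[
C ::= A\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\Box_iC,
\qquad
\varphi ::= C\sqsubseteq C\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi .
\]
We abbreviate $A\sqcap\neg A$ by $\bot$, $\neg\bot$ by $\top$, $\neg\Box_i\neg$ by $\Diamond_i$, and $\bot\sqsubseteq\top$ by $\mathsf{true}$. The letters $\gamma,\delta$ stand for concepts or formulas. The \emph{modal depth} $\md(\gamma)$ is the greatest number of nested boxes in $\gamma$, counting boxes on both concepts and formulas.

\paragraph{Semantics}
A \emph{(varying domain neighbourhood) model} $\M$ has a non-empty set $W$ of worlds and, for each $w\in W$, families $\N_i(w)\subseteq2^W$ ($i\in I$) and an $\ALC$ interpretation $\I_w$. The latter consists of a non-empty domain $\Delta_w$, sets $A^{\I_w}\subseteq\Delta_w$ and relations $r^{\I_w}\subseteq\Delta_w\times\Delta_w$. Different domains may overlap arbitrarily. Concepts are evaluated by
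\begin{align*}
(\neg C)^{\I_w}&=\Delta_w\setminus C^{\I_w},\qquad (C\sqcap D)^{\I_w}=C^{\I_w}\cap D^{\I_w},\\
(\exists r.C)^{\I_w}&=\{d\in\Delta_w\mid (d,e)\in r^{\I_w}\text{ for some }e\in C^{\I_w}\},\\
(\Box_iC)^{\I_w}&=\{d\in\Delta_w\mid\ts{C}^\M_d\in\N_i(w)\},
\end{align*}
where the \emph{truth set} $\ts{C}^\M_d$ is $\{v\in W\mid d\in C^{\I_v}\}$, for any object $d$. For formulas, the Boolean connectives are classical, and
\[
\M,w\models C\sqsubseteq D\iff C^{\I_w}\subseteq D^{\I_w},
\qquad
\M,w\models\Box_i\psi\iff\ts{\psi}^\M\in\N_i(w),
\]
where $\ts{\psi}^\M=\{v\in W\mid\M,v\models\psi\}$. To treat concepts and formulas together, we put $\ts{\psi}^\M_d=\ts{\psi}^\M$ for every $d$.

Every family of subsets of a set $W$ is \emph{$\mathbf E$-closed}. It is \emph{$\mathbf M$-closed} if it is closed under supersets within $W$, \emph{$\mathbf C$-closed} if it is closed under binary intersections, and \emph{$\mathbf N$-closed} if it contains $W$. Fix $\Lg\in\{\mathbf E,\mathbf M,\mathbf C,\mathbf N\}$. An \emph{$\Lg$ model} is one in which every $\N_i(w)$ is $\Lg$-closed. A formula is \emph{$\Lg^n_{\ALC}$ satisfiable} if it holds at some world of some $\Lg$ model.

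\section{Tree Models for Non-normal Modal Description Logics}
\label{sec:tree}

In this section, we describe the algorithm and prove it correct. Selecting worlds that tell truth sets apart goes back to Vardi~\cite{Var}. Our trees follow the shallow models of Schr\"oder and Pattinson~\cite{SP} for propositional modal logics, and Lemma~\ref{lem:wit} is a form of their one-step polysize model property. Keeping one element of each type is standard filtration (see~\cite{GKWZ}), and domains that grow along branches already occur in the work of Baader and Laux~\cite{BL}.

We begin with families of sets. For a set $W$ and a finite family $\Gs\subseteq2^W$, let $\cl_W(\Gs)$ be the least $\Lg$-closed family of subsets of $W$ that includes $\Gs$. For $X\subseteq W$, let $\widehat X$ be the intersection of the members of $\Gs$ that include $X$, or $W$ if there are none. Then
\begin{equation}\label{eq:test}
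X\in\cl_W(\Gs)\iff
\begin{cases}
X=Y\text{ for some }Y\in\Gs & (\Lg=\mathbf E),\\
Y\subseteq X\text{ for some }Y\in\Gs & (\Lg=\mathbf M),\\
X\subseteq Y\text{ for some }Y\in\Gs,\text{ and }\widehat X\subseteq X & (\Lg=\mathbf C),\\
X=Y\text{ for some }Y\in\Gs,\text{ or }W\subseteq X & (\Lg=\mathbf N).
\end{cases}
\end{equation}
Only the case of $\mathbf C$ needs a comment. There the closure consists of the intersections of non-empty subfamilies of $\Gs$, and if some such subfamily has intersection $X$, then so does the subfamily of all members that include $X$.

A few points suffice to witness the outcome of this test. For $S\subseteq W$, write $\Gs|_S=\{Y\cap S\mid Y\in\Gs\}$.

\begin{lemma}\label{lem:wit}
For every finite $\Gs\subseteq2^W$ and every $X\subseteq W$, there is a set $S(X,\Gs)\subseteq W$ of at most $2|\Gs|+2$ points such that, whenever $S(X,\Gs)\subseteq S\subseteq W$,
\[
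X\in\cl_W(\Gs)\iff X\cap S\in\cl_S(\Gs|_S).
\]
\end{lemma}

\begin{proof}
Consider the inclusions $X\subseteq Y$ and $Y\subseteq X$, for $Y\in\Gs$, together with $W\subseteq X$ and $\widehat X\subseteq X$. For each one that fails, put a point witnessing the failure into $S(X,\Gs)$. Each of these inclusions then holds iff it holds after both sides are intersected with $S$. In particular, $Y\cap S$ includes $X\cap S$ iff $Y$ includes $X$, so the set $\widehat{X\cap S}$, computed from $S$ and $\Gs|_S$, is $\widehat X\cap S$. Hence~\eqref{eq:test} gives the same answer on both sides.
\end{proof}

Now fix a formula $\varphi$. Let $\Sigma$ be the set of its subformulas and subconcepts, and put
\[
m=|\Sigma|,\qquad f=m(m+1)2^m .
\]
Note that $\md(\varphi)\leq m\leq|\varphi|$, where $|\varphi|$ is the length of $\varphi$.

\begin{definition}[$\Lg^n_{\ALC}$ tree algorithm]
A \emph{certificate} for $\varphi$ is a rooted tree $U$ of height at most $m$ in which every node $u$ has
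\begin{itemize}
\item a set $\ch(u)$ of at most $nf(2f+2)$ children;
\item an $\ALC$ interpretation $\J_u$ with at most $f$ elements, in which names not occurring in $\varphi$ are empty;
\item for each $i\in I$, a family $\Hs_{u,i}$ of at most $f$ subsets of $\ch(u)$.
\end{itemize}
It \emph{induces} the model $\M'$ with set of worlds $U$, interpretations $\J_u$, and
\begin{equation}\label{eq:nbhd}
\N'_i(u)=\{\alpha\subseteq U\mid\alpha\cap\ch(u)\in\cl_{\ch(u)}(\Hs_{u,i})\}.
\end{equation}
The algorithm guesses a certificate and accepts iff $\varphi$ holds at the root of $\M'$.
\end{definition}

\begin{theorem}[Termination]\label{thm:term}
The algorithm can be implemented in non-deterministic time $2^{O(|\varphi|^2)}$.
\end{theorem}

\begin{proof}
The tree has height at most $m$ and branching $2^{O(m)}$, so $|U|\leq2^{O(m^2)}$. Up to renaming, the domain elements are integers below $f|U|$, and a certificate takes $2^{O(m^2)}$ bits. We compute the sets $\ts{\gamma}^{\M'}_d$ for all $\gamma\in\Sigma$ and all elements $d$, smaller expressions first. This takes time polynomial in $|\varphi|$ and the size of the certificate: the families $\N'_i(u)$ are never listed, since~\eqref{eq:nbhd} and~\eqref{eq:test} decide membership in them.
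\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Every certificate induces an $\Lg$ model. Hence, if some run of the algorithm accepts, then $\varphi$ is $\Lg^n_{\ALC}$ satisfiable.
\end{theorem}

\begin{proof}
The map $\alpha\mapsto\alpha\cap\ch(u)$ preserves inclusions and intersections and sends $U$ to $\ch(u)$. So the preimage of an $\Lg$-closed family under this map is $\Lg$-closed.
\end{proof}

It remains to extract a certificate from an arbitrary model.

\begin{theorem}[Completeness]\label{thm:comp}
If $\varphi$ is $\Lg^n_{\ALC}$ satisfiable, then some run of the algorithm accepts.
\end{theorem}

\begin{proof}
Let $\M$ be an $\Lg$ model with $\M,w_0\models\varphi$. The \emph{type} of $d\in\Delta_w$ at $w$ is the set of concepts $C\in\Sigma$ with $d\in C^{\I_w}$. For each world $w$, choose a set $R_w\subseteq\Delta_w$ with exactly one element of each type occurring at $w$. Thus $1\leq|R_w|\leq2^m$.

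The nodes of $U$ are sequences of worlds, and the root is $w_0$. Given a node $u=w_0\dots w_k$ with last world $w=w_k$, put
\[
P_u=R_{w_0}\cup\dots\cup R_{w_k},\qquad
\Ts_u=\{\ts{\gamma}^\M_d\mid\gamma\in\Sigma,\ d\in P_u\},\qquad
\Gs_{u,i}=\Ts_u\cap\N_i(w).
\]
If $k<m$, let $S_u$ be the union of the sets $S(X,\Gs_{u,i})$ of Lemma~\ref{lem:wit}, over all $X\in\Ts_u$ and $i\in I$. If $k=m$, let $S_u=\emptyset$. The children of $u$ are the sequences $uv$ with $v\in S_u$. We label $u$ as follows:
\begin{itemize}
\item $\J_u$ has domain $\Delta_w\cap P_u$, which includes $R_w$, and $A^{\J_u}=A^{\I_w}\cap P_u$ for $A$ in $\varphi$;
\item for $r$ in $\varphi$ and $d,e$ in this domain, $(d,e)\in r^{\J_u}$ iff some $r$-successor of $d$ in $\I_w$ has the same type at $w$ as $e$;
\item $\Hs_{u,i}$ is the image of $\Gs_{u,i}|_{S_u}$ under the bijection $v\mapsto uv$ from $S_u$ to $\ch(u)$.
\end{itemize}
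We have $|P_u|\leq(m+1)2^m$, hence $|\Ts_u|\leq f$ and $|S_u|\leq nf(2f+2)$. So this is a certificate. Let $\M'$ be the model it induces.

\begin{claim}\label{cla:truth}
Let $\gamma\in\Sigma$, let $u=w_0\dots w_k$ be a node with $k+\md(\gamma)\leq m$, and let $d\in P_u$. Then $u\in\ts{\gamma}^{\M'}_d$ iff $w_k\in\ts{\gamma}^\M_d$.
\end{claim}

\begin{proof}[Proof of Claim]
We use induction on $\gamma$ and write $w=w_k$. If $\gamma$ is a concept and $d\notin\Delta_w$, both sides are false. For concepts, we may therefore assume that $d$ lies in the domains of both $\I_w$ and $\J_u$. The cases of concept names and Boolean connectives are then immediate.

\smallskip\noindent
$\gamma=\exists r.C$. Since the domain of $\J_u$ includes $R_w$, the $r$-successors of $d$ in $\J_u$ and those in $\I_w$ have the same set of types at $w$. By the inductive hypothesis, an element of $\J_u$ is in $C^{\J_u}$ iff its type at $w$ contains $C$. So both sides say that some type in this set contains $C$.

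\smallskip\noindent
$\gamma=(C\sqsubseteq D)$. By the inductive hypothesis, $C^{\J_u}\setminus D^{\J_u}=(C^{\I_w}\setminus D^{\I_w})\cap P_u$. If $C^{\I_w}\setminus D^{\I_w}$ is non-empty, it meets $R_w\subseteq P_u$. So one difference is empty iff the other is.

\smallskip\noindent
$\gamma=\Box_i\delta$, a concept or a formula. Here $k<m$. Put $X=\ts{\delta}^\M_d\in\Ts_u$. For every child $uv$, we have $d\in P_{uv}$ and $k+1+\md(\delta)\leq m$, so the inductive hypothesis gives $uv\in\ts{\delta}^{\M'}_d$ iff $v\in X$. Consequently,
\begin{align*}
\ts{\delta}^{\M'}_d\in\N'_i(u)
&\iff X\cap S_u\in\cl_{S_u}(\Gs_{u,i}|_{S_u}) &&\text{by~\eqref{eq:nbhd}}\\
&\iff X\in\cl_W(\Gs_{u,i}) &&\text{by Lemma~\ref{lem:wit}}\\
&\iff X\in\N_i(w).
\end{align*}
The last step holds because $X\in\Ts_u$ and, as $\N_i(w)$ is $\Lg$-closed, $\Ts_u\cap\N_i(w)\subseteq\cl_W(\Gs_{u,i})\subseteq\N_i(w)$.
\end{proof}

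Applying the claim to $\varphi$, the root and any $d\in R_{w_0}$, we see that $\varphi$ holds at the root of $\M'$.
\end{proof}

Theorems~\ref{thm:term}, \ref{thm:sound} and~\ref{thm:comp} together give the main result.

\begin{theorem}\label{thm:main}
For each $\Lg\in\{\mathbf E,\mathbf M,\mathbf C,\mathbf N\}$ and $n\geq1$, deciding whether a formula is $\Lg^n_{\ALC}$ satisfiable on varying domain neighbourhood models is in \NExpTime.
\end{theorem}

The model induced by an accepted certificate also gives an exponential model property.

\begin{corollary}\label{cor:exp}
Every $\Lg^n_{\ALC}$ satisfiable formula with $m$ subformulas and subconcepts is satisfied in a varying domain $\Lg$ model with $2^{O(m^2)}$ worlds and $2^{O(m)}$ elements per world.
\end{corollary}

\section{Models with Polynomially Many Worlds}
\label{sec:poly}

This section is not needed for Theorem~\ref{thm:main}. When $\Lg\neq\mathbf C$, the test~\eqref{eq:test} compares only two sets at a time. As in~\cite{Var,DMO22}, this suggests choosing one witness world for each pair of expressions. To make it serve all pairs of elements, we name elements by bit strings and separate them by their bits.

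\begin{theorem}\label{thm:poly}
Let $\Lg\in\{\mathbf E,\mathbf M,\mathbf N\}$. Every $\Lg^n_{\ALC}$ satisfiable formula with $m$ subformulas and subconcepts is satisfied in a varying domain $\Lg$ model with $O(m^3)$ worlds and at most $2^{m+2}$ elements in total.
\end{theorem}

\begin{proof}
Take $\varphi$, $\Sigma$, $\M$, $w_0$ and $R_w$ as in the proof of Theorem~\ref{thm:comp}. Let $\Delta=\bigcup_{w\in W}\Delta_w$ and $\Sigma^+=\Sigma\cup\{\mathsf{true}\}$. Split $K=\{0,1\}^{m+2}$ into four blocks of size $2^m$. A \emph{copy} of $w$ is a pair $(w,\pi)$ with $\pi\colon K\to\Delta$ and $R_w\subseteq\pi(K)$.

Let $U$ consist of one copy of $w_0$ and the following further copies. For each ordered pair $\gamma,\delta\in\Sigma^+$ for which there are $a,b\in\Delta$ and $v\in\ts{\gamma}^\M_a\setminus\ts{\delta}^\M_b$, fix such $a,b,v$, with $a=b$ if possible. For each block $B$, position $j\leq m+2$ and bit $c$, add one copy $(v,\pi)$ in which $\pi$ maps $B$ onto $R_v$, and maps each $x\notin B$ to $a$ if $x_j=c$ and to $b$ otherwise. Then $|U|\leq1+8(m+1)^2(m+2)$. For $\gamma\in\Sigma^+$ and $x\in K$, put
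\[
[\gamma]_x=\{(w,\pi)\in U\mid w\in\ts{\gamma}^\M_{\pi(x)}\}.
\]

\begin{claim}\label{cla:incl}
If $[\gamma]_x\subseteq[\delta]_y$, then $\ts{\gamma}^\M_{\pi(x)}\subseteq\ts{\delta}^\M_{\pi(y)}$ for every $(w,\pi)\in U$.
\end{claim}

\begin{proof}[Proof of Claim]
Suppose the conclusion fails. Then $a,b,v$ were fixed for $\gamma,\delta$, and $a=b$ if $x=y$. Take a block $B$ containing neither $x$ nor $y$, a position $j$ with $x_j\neq y_j$ (any position if $x=y$), and $c=x_j$. The corresponding copy of $v$ maps $x$ to $a$ and $y$ to $b$, so it lies in $[\gamma]_x\setminus[\delta]_y$.
\end{proof}

Define an $\Lg$ model $\M'$ on $U$ as follows. For $u=(w,\pi)$, the interpretation $\J_u$ has domain $\pi^{-1}(\Delta_w)$, and $A^{\J_u}=\pi^{-1}(A^{\I_w})$. For $x,y$ in this domain, let $(x,y)\in r^{\J_u}$ iff some $r$-successor of $\pi(x)$ in $\I_w$ has the same type at $w$ as $\pi(y)$. Finally, let
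\[
\N'_i(u)=\cl_U\bigl(\{[\gamma]_x\mid\gamma\in\Sigma,\ x\in K,\ \ts{\gamma}^\M_{\pi(x)}\in\N_i(w)\}\bigr).
\]
For $\delta\in\Sigma$ and $y\in K$, we have
\begin{equation}\label{eq:box}
[\delta]_y\in\N'_i(u)\iff\ts{\delta}^\M_{\pi(y)}\in\N_i(w).
\end{equation}
From right to left, this holds by definition. Conversely, let $[\delta]_y\in\N'_i(u)$. By~\eqref{eq:test}, this set equals one of the generators, or includes one (if $\Lg=\mathbf M$), or includes $U=[\mathsf{true}]_y$ (if $\Lg=\mathbf N$). By Claim~\ref{cla:incl}, the set $\ts{\delta}^\M_{\pi(y)}$ accordingly equals a member of $\N_i(w)$, includes one, or is $W$. In each case it belongs to $\N_i(w)$.

Induction on $\gamma\in\Sigma$ now gives $\ts{\gamma}^{\M'}_x=[\gamma]_x$ for all $x\in K$. The box case is~\eqref{eq:box}. The other cases are those of Claim~\ref{cla:truth}, with each element $x$ of $\J_u$ given the type of $\pi(x)$ at $w$; all types at $w$ are represented because $R_w\subseteq\pi(K)$. Hence $\varphi$ holds at the chosen copy of $w_0$.
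\end{proof}

\section{Discussion and Future Work}
\label{sec:disc}

We have obtained the \NExpTime{} upper bound and the model size bounds of~\cite{DMO22} by selecting worlds and elements from a given model.

Our proofs never identify $\ts{\neg C}^\M_d$ with $W\setminus\ts{C}^\M_d$. This identity is used in the soundness and completeness proofs of~\cite{DMO22}, but it fails if $d$ is absent from some world. To see the effect, consider
\[
\neg(\top\sqsubseteq\Diamond_1\bot)\wedge\neg(\top\sqsubseteq\Box_1\top).
\]
Take $W=\{w,v\}$, $\Delta_w=\{d,e\}$ and $\Delta_v=\{d\}$, and let every neighbourhood family be $\{W\}$. This is an $\Lg$ model for all four choices of $\Lg$, and the formula holds at $w$ because $(\Box_1\top)^{\I_w}=\{d\}$. The tableau of~\cite{DMO22}, however, derives $\Box_1\top(x)$ and $\Diamond_1\bot(y)$, and every branch of its modal rule for this pair contains $\bot(x)$ or $\bot(y)$. That calculus is therefore incomplete for the semantics as stated. Theorem~\ref{thm:main}, Corollary~\ref{cor:exp} and Theorem~\ref{thm:poly} show that the bounds drawn from it are nevertheless correct.

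Two questions raised in~\cite{DMO22} lie outside our results. One is whether the upper bound is tight. The other concerns constant domains. Our tree construction relies on varying domains, since an element introduced at a node need not exist at its parent. It would be interesting to find an equally short construction for $\mathbf C$ in which every element exists at every node.

\end{document}
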